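# Microscopic spectral correlations of the quenched chiral GUE with a bounded complex diagonal source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Wettig found that adding a real diagonal matrix $Y$ to the chiral GUE changes the microscopic Dirac spectrum only by a rescaling with the condensate, and they asked what happens for complex $Y$. We determine all non-degenerate scaling limits at the origin for complex diagonal $Y$. We work in the quenched model at zero topological charge, and assume that $Y$ is bounded and that the condensate belonging to $|Y|$ stays away from zero. The Bessel correlations survive if and only if $\operatorname{tr}(\operatorname{Im}Y)^2\to0$. If this trace stays bounded, the possible limits form an explicit family of determinantal processes with infinitely many parameters, no two of which are related by a rescaling. Osborn's weakly non-Hermitian kernels form one curve in this family, and a single non-real entry of $Y$ already gives a limit off that curve. If the trace diverges, the limit is that of a product of two Ginibre matrices.

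## 1. Introduction

When chiral symmetry is broken, the smallest eigenvalues of the QCD Dirac operator are described by the Bessel kernel of the chiral Gaussian Unitary Ensemble (chGUE) [1]. Temperature is modeled by adding a deterministic matrix $Y$ to the random one. Guhr and Wettig [2], and independently Jackson, Şener and Verbaarschot [3], found that an arbitrary real diagonal $Y$ enters the microscopic correlations only through the condensate. Dynamical flavors and topology were included later [4,5]. Ref. [2] closes by proposing the extension to complex diagonal matrices, whose imaginary part models a chemical potential.

The case $Y=i\mu\mathbb 1$ is Stephanov's model [6]. Splittorff and Verbaarschot obtained its microscopic density at weak non-Hermiticity from a replica argument [7]. Osborn replaced $\mu\mathbb 1$ by a second Gaussian matrix and computed all correlation functions [8]. These results agree and involve one constant besides the condensate. By analogy with the real case, one might expect a general complex $Y$ merely to renormalize these two constants.

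We show that this is false, and we find the complete list of limits. For bounded $Y$ with non-vanishing condensate, the limit is governed by an entire function $\Phi$, to which each non-real entry of $Y$ contributes one zero. The Bessel kernel corresponds to $\Phi=1$ and Osborn's kernel to $\Phi(s)=e^{-\alpha s}$. The whole function $\Phi$ can be recovered from the limiting process. This gives a necessary and sufficient condition for the result of Ref. [2] to extend to such complex $Y$.

The closest earlier result is that of Fyodorov and Khoruzhenko [9] on the bulk spectrum of the ordinary GUE with a dissipative perturbation of finite rank. Their kernel contains one linear factor per channel, and it suggested the form of ours. Alpan and Kozhan [10] computed joint eigenvalue densities for rank-one perturbations of chiral ensembles, which break the chiral structure. Our method is the partial Schur decomposition in the form developed by Maltsev and Osman [11] and by Osman [12], including their treatment of integrals over spheres. Ref. [12] concerns non-chiral bulk statistics with an anti-Hermitian part of norm $O(N^{-1/2})$, where only a Gaussian factor appears. To our knowledge, the chiral processes for which $\Phi$ has zeros are new, as are the classification and the criterion.

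Sec. 2 contains the model and the results. In Sec. 3 we derive an exact formula for the correlation functions. We take its limit and prove the classification in Sec. 4, and discuss the outcome in Sec. 5. Three appendices contain the integrals over spheres, a uniform bound, and the saddle-point calculation.

## 2. Formulation of the problem

### 2.1 Definition of the model

Let $W$ be a complex $N\times N$ matrix with density proportional to $\exp(-N\operatorname{tr}WW^\dagger)$. Let $Y=\omega+i\mu$ be diagonal with entries $y_n=\omega_n+i\mu_n$, which may depend on $N$. The Dirac matrix is

$$A=\begin{pmatrix}0&X_1\\X_2&0\end{pmatrix},\qquad X_1=W+Y,\qquad X_2=W^\dagger+Y. \tag{1}$$

Its eigenvalues are $\pm z_j$, where $\zeta_j=z_j^2$, $j=1,\dots,N$, are the eigenvalues of $X_1X_2$. The condensate $\Xi$ belonging to $|Y|$ is the positive solution of

$$\frac1N\sum_{n=1}^N\frac1{|y_n|^2+\Xi^2}=1. \tag{2}$$

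For real $Y$ this is the condensate of Ref. [2] with $\Sigma=1$. Throughout we assume:

**(H)** There are constants $C_0,c_0>0$ such that, for all large $N$, $\max_n|y_n|\le C_0$ and Eq. (2) has a solution $\Xi\ge c_0$.

Note that $\Xi\le1$. We write $\langle\cdot\rangle=N^{-1}\operatorname{tr}$, and $c,C$ denote positive constants independent of $N$. Define

$$g=(|Y|^2+\Xi^2)^{-1},\qquad r=\langle g^2\rangle,\qquad \kappa=\Xi^2r,$$

$$\tau_n=4\Xi^2\mu_n^2g_n^2\in[0,1],\qquad \gamma_N=\frac{4N}{r}\,|\langle\mu Yg^2\rangle|^2,$$

$$\Phi_N(s)=e^{-\gamma_Ns}\prod_{n=1}^N(1-\tau_ns),\qquad \Lambda_N=-\Phi_N'(0)=\gamma_N+\sum_n\tau_n. \tag{3}$$

By (H) and the Cauchy–Schwarz inequality,

$$c\sum_n\mu_n^2\le\sum_n\tau_n\le\Lambda_N\le C\sum_n\mu_n^2. \tag{4}$$

### 2.2 Limiting processes and results

Let $\mathcal C$ be the class of functions

$$\Phi(s)=e^{-\alpha_0s}\prod_{l\ge1}(1-\alpha_ls),\qquad \alpha_0\ge0,\quad 1\ge\alpha_1\ge\alpha_2\ge\dots\ge0,\quad\sum_l\alpha_l<\infty.$$

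Put $T=\alpha_0+\sum_l\alpha_le_l$ with independent standard exponential variables $e_l$, so that $\mathbb Ee^{-sT}=1/\Phi(-s)$. For $\Phi\ne1$ define a measure on $\mathbb C$ by

$$m_\Phi(d\xi)=\mathbb E\Big[\frac2{\pi T}K_0\Big(\frac{2|\xi|}T\Big)e^{2\operatorname{Re}\xi/T}\Big]d^2\xi, \tag{5}$$

and let $m_1$ be Lebesgue measure on $[0,\infty)$. Define the kernel

$$\mathcal K_\Phi(\xi,\xi')=\int_0^1\Phi(s)\,J_0(2\sqrt{s\xi})\,\overline{J_0(2\sqrt{s\xi'})}\,ds. \tag{6}$$

The correlation measures $R_k$ of a point process $\{\xi_j\}$ are given by $\int f\,dR_k=\mathbb E\sum f(\xi_{j_1},\dots,\xi_{j_k})$, summed over distinct indices. Let $\mathcal P_\Phi$ be the determinantal process with

$$dR_k=\det[\mathcal K_\Phi(\xi_i,\xi_j)]_{i,j=1}^k\,\prod_jm_\Phi(d\xi_j).$$

Its existence follows from the results below. In the variable $2\sqrt\xi$, $\mathcal P_1$ is the Bessel process of Ref. [2], and $\Phi(s)=e^{-\alpha_0s}$ gives Osborn's process [8].

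Finally, let $\mathcal P_\infty$, $m_\infty$ and $\mathcal K_\infty$ be obtained by taking $\Phi(s)=e^{-s}$ and extending the integral (6) to $[0,\infty)$. By Weber's integral,

$$\mathcal K_\infty(\xi,\xi')=e^{-\xi-\bar\xi'}I_0\big(2\sqrt{\xi\bar\xi'}\big).$$

Hence $\mathcal P_\infty$ is the limit at the origin of a product of two independent Ginibre matrices [13].

**Theorem 1.** *Assume (H).*

*(a) If $\Phi_N\to\Phi$ locally uniformly on $\mathbb C$, then $\Phi\in\mathcal C$ and the points $(N\Xi z_j)^2$ converge to $\mathcal P_\Phi$.*

*(b) If $\Lambda_N\to\infty$, the points $(N\Xi z_j)^2/\Lambda_N$ converge to $\mathcal P_\infty$.*

*In both cases all correlation measures converge vaguely, and the processes converge in distribution.*

**Theorem 2.** *For sequences $Y$ satisfying (H), the following hold.*

*(i) Every $\mathcal P_\Phi$ with $\Phi\in\mathcal C$ occurs as a limit. No two of the processes $\mathcal P_\Phi$, $\mathcal P_\infty$ are related by a rescaling $\xi\mapsto\lambda\xi$.*

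*(ii) Suppose that, for some $\lambda_N\in\mathbb C\setminus\{0\}$, the points $\lambda_Nz_j^2$ converge in distribution to a process which is not almost surely empty and almost surely has no point at $0$. Then this process is a rescaling of $\mathcal P_\infty$ or of some $\mathcal P_\Phi$.*

*(iii) Some choice of $\lambda_N$ gives the Bessel process $\mathcal P_1$ if and only if $\sum_n\mu_n^2\to0$.*

*(iv) In case (a) of Theorem 1, the limit is the Bessel process or one of Osborn's processes if and only if $\max_n|\mu_n|\to0$.*

**Example.** Let all entries of $Y$ be real except for one fixed entry $y_1$, and suppose that $\Xi$ converges. Then $\gamma_N\to0$ and $\Phi(s)=1-\tau s$ with $\tau=\lim\tau_1>0$. The average (5) is Macdonald's integral [14, Eq. (10.32.18)], and the limiting density is

$$\rho(\xi)=\frac4{\pi\tau}\Big|K_0\big(2\sqrt{-\xi/\tau}\big)\Big|^2\int_0^1(1-\tau s)\,\big|J_0(2\sqrt{s\xi})\big|^2ds. \tag{7}$$

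Thus one non-real entry among $N$ moves all microscopic eigenvalues off the real axis, and their correlations are not those of Osborn for any value of his parameter.

## 3. Correlation functions at finite $N$

Put $L=1$ in case (a) of Theorem 1 and $L=\sqrt{\Lambda_N}$ in case (b), and let

$$\delta=\frac L{N\Xi},\qquad\epsilon=\sqrt N\,\delta,\qquad\zeta_j=\delta^2\xi_j.$$

By (4), $\epsilon$ is bounded. From now on $k$ is fixed, and $\Delta$ denotes the Vandermonde determinant.

### 3.1 Reduction to eigenvector integrals

We write $du$ for surface measure on the unit sphere and $\Pi_u=1-uu^\dagger$.

**Lemma 3.** *Let $W$ be $n\times n$ with independent complex Gaussian entries of variance $1/N$. Let $X_1=W+Y_+$ and $X_2=W^\dagger+Y_-$ with arbitrary fixed $Y_\pm$, and let $\zeta_j$ be the eigenvalues of $X_1X_2$. For $f\ge0$,*

$$\begin{aligned}\mathbb E\sum_jf\big(\zeta_j;\{\zeta_i\}_{i\ne j}\big)=\frac{(N/\pi)^{2n-1}}{4\pi^2}\int&du\,dv\,d^2w\;e^{-N(|w|^2+\|\Pi_uY_+v\|^2+\|\Pi_vY_-u\|^2)}\\&\times\mathbb E\big[|\det(ab-X_1'X_2')|^2f(ab;\operatorname{spec}X_1'X_2')\big].\end{aligned}$$

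*Here $a=w+u^\dagger Y_+v$ and $b=\bar w+v^\dagger Y_-u$, and $X_1':v^\perp\to u^\perp$ and $X_2':u^\perp\to v^\perp$ are the compressions of $X_1$ and $X_2$.*

*Proof.* The determinant and the discriminant of $X_1X_2$ are polynomials in $W,\bar W$. They are non-zero, because their leading parts are those of $WW^\dagger$. So the $\zeta_j$ are almost surely simple and non-zero. They then correspond bijectively to the pairs of lines $([u],[v])$ with $X_1v=au$ and $X_2u=bv$. The eigenvalue is $ab$, and by block triangularity the other eigenvalues are those of $X_1'X_2'$.

For given $u,v$, these equations prescribe $\Pi_uWv=-\Pi_uY_+v$ and $\Pi_vW^\dagger u=-\Pi_vY_-u$. They leave $w=u^\dagger Wv$ and $W'=\Pi_uW\Pi_v$ free. Variations $\dot u\perp u$, $\dot v\perp v$ give

$$\Pi_u\dot Wv=a\dot u-X_1'\dot v,\qquad\Pi_v\dot W^\dagger u=b\dot v-X_2'\dot u.$$

Hence the map $([u],[v],w,W')\mapsto W$ has Jacobian $|\det(ab-X_1'X_2')|^2$. The volume element of projective space is $du/2\pi$, and the area formula gives the claim. ∎

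The pair $X_1',X_2'$ has the same form as $X_1,X_2$, so we may apply the lemma $k$ times. This produces orthonormal systems $U=(u_1,\dots,u_k)$ and $V=(v_1,\dots,v_k)$. Let $U_j,V_j$ consist of their first $j-1$ columns. Let $Y_j:V_j^\perp\to U_j^\perp$ and $\tilde Y_j:U_j^\perp\to V_j^\perp$ be the compressions of $Y$, and put

$$S_j=\Xi^2+Y_j^\dagger Y_j,\qquad\tilde S_j=\Xi^2+\tilde Y_j^\dagger\tilde Y_j,\qquad I(S)=\int e^{-Nv^\dagger Sv}dv.$$

We define a probability measure on $(U,V)$, with expectation $\mathbf E$, one step at a time. Given $U_j,V_j$, the unit vectors $v_j\in V_j^\perp$ and $u_j\in U_j^\perp$ are independent, with densities $e^{-Nv^\dagger S_jv}/I(S_j)$ and $e^{-Nu^\dagger\tilde S_ju}/I(\tilde S_j)$.

We introduce the variables

$$p_j=\sqrt N\,u_j^\dagger\omega v_j,\qquad d_j=\frac{u_j^\dagger\mu v_j}{\delta},\qquad x_j=\frac{w_j+u_j^\dagger\omega v_j}{\delta}.$$

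In these variables,

$$\xi_j=(x_j+id_j)(\bar x_j+i\bar d_j)=|x_j|^2-|d_j|^2+2i\operatorname{Re}(x_j\bar d_j). \tag{8}$$

The part of the exponent not absorbed in the two densities is $2N\Xi^2+\phi_j$, where

$$\phi_j=N\big(|u_j^\dagger Yv_j|^2+|v_j^\dagger Yu_j|^2-|w_j|^2\big)=|p_j+\epsilon x_j|^2-2\epsilon^2\operatorname{Re}\xi_j. \tag{9}$$

We arrive at the exact formula

$$\int f\,dR_k=\mathbf E\Big[\mathcal N\int f(\xi)\,|\Delta(\xi)|^2Z(\xi)\prod_{j=1}^ke^{\phi_j}\frac{d^2x_j}\pi\Big], \tag{10}$$

with

$$\mathcal N=\delta^{2k^2}\prod_{j=1}^k\frac{e^{2N\Xi^2}}{4\pi}\Big(\frac N\pi\Big)^{2(N-j)+1}I(S_j)I(\tilde S_j),\qquad Z(\xi)=\mathbb E\prod_{j=1}^k|\det(\delta^2\xi_j-X_1'X_2')|^2.$$

Now $X_1',X_2'$ are the compressions between $V^\perp$ and $U^\perp$, and the last average is over $W$ at fixed $U,V$.

### 3.2 Fermionic representation

With $\sqrt\xi=\operatorname{diag}(\sqrt{\xi_j})$, define the $2k\times2k$ matrices

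$$B=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad M=i\begin{pmatrix}0&\sqrt\xi\\\overline{\sqrt\xi}&0\end{pmatrix},\qquad\mathcal Y_n=\omega_n+i\mu_nB.$$

Put $\mathbb X=\operatorname{diag}(1_k\otimes X_1',\,1_k\otimes X_2'^\dagger)$. Permuting rows and columns shows that

$$\prod_j|\det(\delta^2\xi_j-X_1'X_2')|^2=\det\begin{pmatrix}\delta M\otimes1&\mathbb X\\-\mathbb X^\dagger&\delta M^T\otimes1\end{pmatrix},$$

where the overall sign can be checked at $\xi=0$.

As in Refs. [1,6], we write this determinant as an integral over Grassmann variables $\psi,\chi$, one set for each chirality. Averaging over $W$ yields the factor $\exp\big(N^{-1}\sum\bar\psi_{fa}\psi_{f'a}\bar\chi_{f'b}\chi_{fb}\big)$, where $f,f'$ run from $1$ to $2k$. The same factor results from averaging $\exp(\bar\psi\sigma\psi+\bar\chi\sigma^\dagger\chi)$ over a complex Gaussian $2k\times2k$ matrix $\sigma$ with entries of variance $1/N$. Therefore

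$$Z(\xi)=\Big(\frac N\pi\Big)^{4k^2}\int d\sigma\,e^{-N\operatorname{tr}\sigma\sigma^\dagger}\det D'. \tag{11}$$

Here $D'$ is the compression of $D=\bigoplus_nD_n$ to the orthogonal complement of the range of $\mathcal E=\operatorname{diag}(1_{2k}\otimes U,1_{2k}\otimes V)$, and

$$D_n=\begin{pmatrix}\sigma_1&\mathcal Y_n\\-\mathcal Y_n^\dagger&\sigma_2\end{pmatrix},\qquad\sigma_1=\sigma+\delta M,\qquad\sigma_2=\sigma^\dagger+\delta M^T.$$

Eq. (11) is an identity between Gaussian averages of polynomials, so the convergence problem described in Appendix A of Ref. [2] does not arise.

For the compression $G'$ of a matrix $G$ to the complement of the range of an isometry $\mathcal E$, we shall use the Schur complement identities

$$\det G'=\det G\,\det(\mathcal E^\dagger G^{-1}\mathcal E),\qquad G'^{-1}=G^{-1}-G^{-1}\mathcal E(\mathcal E^\dagger G^{-1}\mathcal E)^{-1}\mathcal E^\dagger G^{-1}. \tag{12}$$

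Inverses on a subspace are always extended by zero.

## 4. Microscopic limit

### 4.1 Separation into two factors

We first identify the possible limits of $\Phi_N$. Suppose that $\Lambda_N$ is bounded, and order the $\tau_n$ decreasingly, so that $\tau_l\le C/l$. Along a subsequence, $\Lambda_N\to\Lambda$ and $\tau_l\to\alpha_l$ for each $l$. Since $\sum_{n>l}\tau_n^2\le C/l$, it follows that $\Phi_N\to\Phi\in\mathcal C$ with $\alpha_0=\Lambda-\sum_l\alpha_l$. This proves the first assertion of Theorem 1(a). It also shows that every sequence $Y$ has a subsequence falling under (a) or (b).

Define

$$t=\frac1{4L^2}\sum_n\tau_n,\qquad\theta=\frac{\langle\mu Yg^2\rangle}\epsilon=\eta+it\epsilon,$$

with $\eta$ real. Then $\gamma_N=4L^2|\theta|^2/\kappa$, so $t$ and $\theta$ are bounded. It suffices to prove Theorem 1 along subsequences on which $\Xi,r,\epsilon,t,\theta$ converge. In limiting formulas these letters denote the limits. We have

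$$\text{case (a):}\qquad\epsilon=0,\qquad\Psi(s):=\lim\prod_n(1-\tau_ns)=e^{4\eta^2s/\kappa}\,\Phi(s), \tag{13}$$

$$\text{case (b):}\qquad t>0,\qquad4\kappa t+4|\theta|^2=\kappa. \tag{14}$$

Let $m$ and $\mathcal K$ be the measure and the kernel of the asserted limit, and put

$$\ell(\xi)=\frac{4\epsilon}\kappa\operatorname{Im}(\theta\xi)-2\epsilon^2\operatorname{Re}\xi,\qquad Z_0=(2\pi)^k\Big(\frac{N\kappa}L\Big)^{2k^2}\big(e^{N\Xi^2}\det g\big)^{-2k}.$$

Matrix norms $\|\cdot\|$ are Hilbert–Schmidt norms.

**Proposition 4.** *Under $\mathbf E$ the following hold.*

*(i) In probability,*

$$U^\dagger gU,\ V^\dagger gV\to r1_k,\qquad U^\dagger g\omega V,\ U^\dagger g\mu V\to0,\qquad\frac{\|\mu U\|+\|\mu V\|}L\to0. \tag{15}$$

*(ii) $\mathcal NZ_0$ is bounded and tends to $\kappa^k$ in probability.*

*(iii) For each $\rho>0$, the variables $\prod_j\int_{|\xi_j|\le\rho}e^{\phi_j}d^2x_j$ are uniformly integrable.*

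*(iv) For continuous $f$ of compact support,*

$$\mathbf E\int f(\xi)\prod_je^{\phi_j}\frac{d^2x_j}\pi\to\kappa^{-k}\int f(\xi)\prod_je^{\ell(\xi_j)}m(d\xi_j).$$

**Proposition 5.** *For bounded $\xi$, the ratio $Z(\xi)/Z_0$ is bounded uniformly in $U,V$ and large $N$. Along any sequence $(U,V)$ satisfying (15),*

$$|\Delta(\xi)|^2\,\frac{Z(\xi)}{Z_0}\to\det[\mathcal K(\xi_i,\xi_j)]\,\prod_je^{-\ell(\xi_j)}$$

*locally uniformly in $\xi$.*

*Proof of Theorem 1.* By Proposition 5 and parts (i)–(iii) of Proposition 4, we may replace $\mathcal N|\Delta|^2Z$ in (10) by $\kappa^k\det[\mathcal K]\prod_je^{-\ell(\xi_j)}$, with an error $o(1)$. Part (iv) then gives

$$\int f\,dR_k\to\int f\,\det[\mathcal K(\xi_i,\xi_j)]\prod_jm(d\xi_j).$$

By Hadamard's inequality, the limiting $k$-th factorial moment of the number of points in a compact set is at most $C^k$. The method of moments therefore gives convergence in distribution, to the unique process with these correlation measures. ∎

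### 4.2 The eigenvector factor

We prove Proposition 4, using Lemma A of Appendix A.

Apply (12) with the isometry $\operatorname{diag}(U_j,V_j)$ to

$$G=\begin{pmatrix}\Xi&Y\\-Y^\dagger&\Xi\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}\Xi g&-Yg\\Y^\dagger g&\Xi g\end{pmatrix}.$$

The compression has determinant $\det S_j$, and the lower right block of its inverse is $\Xi S_j^{-1}$. The Hermitian part of $G^{-1}$ is at least $c$, so $(\mathcal E^\dagger G^{-1}\mathcal E)^{-1}$ is bounded. We obtain

$$\det S_j\,\det g=\det\begin{pmatrix}\Xi U_j^\dagger gU_j&-U_j^\dagger YgV_j\\V_j^\dagger Y^\dagger gU_j&\Xi V_j^\dagger gV_j\end{pmatrix}\in[c,C],\qquad S_j^{-1}=g+\sum_{a,b}c_{ab}f_af_b^\dagger. \tag{16}$$

The $c_{ab}$ are bounded, and the $f_a$ are the vectors $gv_i$ and $Y^\dagger gu_i$ with $i<j$. The same holds for $\tilde S_j$ with $u$ and $v$ exchanged. In particular, Lemma A applies to $S_j$ and $\tilde S_j$, uniformly in the earlier vectors.

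*Part (i).* The diagonal entries of $U^\dagger gU$ and $V^\dagger gV$ converge by Lemma A(4) and (16). Lemma A(2) gives $\mathbf E|f^\dagger v_j|^2\le C\|f\|^2/N$ conditionally on $u_j$ and the earlier vectors, and likewise for $u_j$. This handles the other matrix entries in (15). For deterministic $\Gamma$ it also gives

$$\mathbf E\big(\|\Gamma U\|^2+\|\Gamma V\|^2\big)\le C\|\Gamma\|^2/N. \tag{17}$$

The choice $\Gamma=\mu/L$ completes the proof.

*Part (ii).* By Lemma A(1), the $j$-th factor in $\mathcal N$ equals

$$(1+o(1))\,\frac{e^{2N\Xi^2}}{2\pi r\det S_j\det\tilde S_j}.$$

By (15) and (16), $\det S_j\det g$ and $\det\tilde S_j\det g$ lie in $[c,C]$ and tend to $(\Xi r)^{2(j-1)}$ in probability. Multiplying the factors gives the claim.

*Part (iii).* If $|\xi_j|\le\rho$, then by (8) $x_j$ lies within distance $\sqrt\rho$ of $id_j$ or of $-id_j$. Hence, for any $\lambda>1$,

$$\int_{|\xi_j|\le\rho}e^{\phi_j}d^2x_j\le C\big(e^{\lambda N|u_j^\dagger Yv_j|^2}+e^{\lambda N|v_j^\dagger Yu_j|^2}\big).$$

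We have $u_j^\dagger Yv_j=f^\dagger v_j$ with $f=Y_j^\dagger u_j$, and

$$f^\dagger S_j^{-1}f\le\frac{C_0^2}{C_0^2+c_0^2}<1.$$

Choose $\lambda$ close to $1$. By Lemma A(2), the first exponential then has a bounded conditional moment of order $\lambda$. The second is symmetric to it. Successive conditioning bounds the product over $j$ in $L^\lambda$.

*Part (iv).* We first find the limiting law of $(p_j,d_j)$. For $\lambda_1,\lambda_2\in\mathbb C$,

$$\bar\lambda_1p_j+\bar\lambda_2d_j=Nu_j^\dagger\Gamma v_j,\qquad\Gamma=\frac{\bar\lambda_1\omega}{\sqrt N}+\frac{\bar\lambda_2\Xi\mu}L,\qquad\|\Gamma\|\le C.$$

By (17), $\sqrt N\|\Gamma^\dagger u_j\|$ is tight. We average over $v_j$ with Lemma A(3). We then average over $u_j$ with Lemma A(1), applied to $\tilde S_j$ and to $\tilde S_j$ plus the compression of $\Gamma S_j^{-1}\Gamma^\dagger$. This gives, in probability,

$$\mathbf E\big[e^{2i\operatorname{Re}(Nu_j^\dagger\Gamma v_j)}\,\big|\,U_j,V_j\big]=\det\big(1+\tilde S_j^{-1}\Gamma S_j^{-1}\Gamma^\dagger\big)^{-1}+o(1).$$

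By (16) and (17), the trace norms of $\Gamma(S_j^{-1}-g)\Gamma^\dagger$ and $\Gamma^\dagger(\tilde S_j^{-1}-g)\Gamma$ tend to zero in probability. The right side is therefore $\prod_n(1+g_n^2|\Gamma_n|^2)^{-1}+o(1)$.

Now $g_n^2|\Gamma_n|^2=|\lambda_2|^2\tau_n/4L^2+O\big(N^{-1}+|\mu_n|/(L\sqrt N)\big)$, and $\langle\omega^2g^2\rangle=1-\kappa-t\epsilon^2$. Expanding the logarithm, we find that the product tends to

$$e^{-(1-\kappa-t\epsilon^2)|\lambda_1|^2-2\eta\operatorname{Re}(\lambda_1\bar\lambda_2)}\times\begin{cases}1/\Psi(-|\lambda_2|^2/4)&\text{in case (a)},\\ e^{-t|\lambda_2|^2}&\text{in case (b)}.\end{cases} \tag{18}$$

So the $(p_j,d_j)$ converge jointly to independent copies of a pair $(p,d)$ with characteristic function (18). The $x$-integral in (iv) is a continuous function of $\epsilon$ and the $(p_j,d_j)$, and it is uniformly integrable by (iii). It remains to compute the image under (8) of the measure $e^\phi\,(d^2x/\pi)\,\mathrm{Law}(p,d)$.

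We use the following fact for fixed $T>0$. In terms of $a=x+id$ and $b=\bar x+i\bar d$,

$$\frac4{\pi^2T}e^{-4|d|^2/T}d^2x\,d^2d=\frac1{\pi^2T}e^{-|a-\bar b|^2/T}d^2a\,d^2b. \tag{19}$$

Since $\int e^{-(|a|^2+|\xi|^2/|a|^2)/T}|a|^{-2}d^2a=2\pi K_0(2|\xi|/T)$, the image of (19) under $\xi=ab$ has the density inside the expectation in (5).

In case (a), $\phi=|p|^2$ and $\ell=0$. By (18), $p$ is Gaussian with variance $1-\kappa$, and $d-\eta p/(1-\kappa)$ is independent of $p$. (If $\kappa=1$, then $p=0$ and $\eta=0$.) A Gaussian integration and (13) give

$$\mathbb E\,e^{|p|^2+2i\operatorname{Re}(\bar\lambda_2d)}=\frac{e^{-\eta^2|\lambda_2|^2/\kappa}}{\kappa\,\Psi(-|\lambda_2|^2/4)}=\frac1\kappa\,\mathbb Ee^{-T|\lambda_2|^2/4}.$$

The weighted law of $(x,d)$ is thus $\kappa^{-1}$ times the average of (19) over $T$, and its image is $\kappa^{-1}m_\Phi$.

In case (b), $d$ is Gaussian with variance $t$. Given $d$, the variable $p$ is Gaussian with mean $\eta d/t$ and, by (14), variance $1-\kappa/4t$. Averaging $e^\phi$ over $p$, we obtain for $(x,d)$ the density

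$$\frac4{\pi^2\kappa}\exp\Big(-\frac{|d|^2}t+\frac{4t}\kappa\Big|\frac{\eta d}t+\epsilon x\Big|^2-2\epsilon^2\operatorname{Re}\xi\Big)=\frac4{\pi^2\kappa}\,e^{-4|d|^2+\ell(\xi)}.$$

The equality uses (8) and (14). By (19) with $T=1$, the image is $\kappa^{-1}e^\ell m_\infty$. ∎

### 4.3 The determinant factor

We prove Proposition 5. Write $\sigma=P\mathcal U$ with $P=\Xi+H/\sqrt N>0$ and $\mathcal U\in\mathrm U(2k)$, and decompose

$$\mathcal U=\begin{pmatrix}a_1&0\\0&a_2\end{pmatrix}\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix}\begin{pmatrix}b_1&0\\0&b_2\end{pmatrix},\qquad s_j=L^2\sin^2\vartheta_j.$$

Put $h_k=\prod_{l<k}l!$. We use three standard facts (see, e.g., [15]).

- The polar decomposition has Jacobian $\prod_{i,j}(P_i+P_j)/2$, where the $P_i$ are the eigenvalues of $P$ and volumes refer to the Hilbert–Schmidt metric.
- The volume of $\mathrm U(2k)$ is $(2\pi)^{2k^2+k}/h_{2k}$.
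- Haar measure is obtained by taking $a_i,b_i\in\mathrm U(k)$ Haar distributed and $s\in[0,L^2]^k$ with density $L^{-2k^2}h_{2k}\Delta(s)^2/(k!\,h_k^4)$, all independent.

Inserting these in (11) yields

$$\frac{Z(\xi)}{Z_0}=\Big(\frac{2\kappa}\pi\Big)^{2k^2}\int_{P>0}dH\int_{[0,L^2]^k}\frac{\Delta(s)^2ds}{k!\,h_k^4}\int da\,db\;\mathcal J\prod_{i,j}\frac{P_i+P_j}{2\Xi}, \tag{20}$$

where

$$\mathcal J=(\Xi r)^{-4k^2}(\det g)^{2k}\,e^{-N\operatorname{tr}(P^2-\Xi^2)}\det D'.$$

Appendix B shows that, for all $U,V$ and bounded $\xi$,

$$|\mathcal J|\le C\exp\Big(-c\|H\|^2-c\sum_js_j\Big). \tag{21}$$

This proves that $Z/Z_0$ is bounded, and it allows us to take the limit under the integral.

In Appendix C we compute the limit of $\mathcal J$ and carry out the Gaussian integration. The result, locally uniformly in $\xi$, is

$$\frac{Z(\xi)}{Z_0}\to\prod_je^{-\ell(\xi_j)}\int\frac{\Delta(s)^2ds}{k!\,h_k^4}\prod_j\Phi(s_j)\int da\,db\;e^{\mathcal M}, \tag{22}$$

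with

$$\mathcal M=L\operatorname{tr}(M\mathcal U^\dagger+\mathcal UM^T)=i\operatorname{tr}\sqrt\xi\,(a_1\sqrt s\,b_2+\mathrm{h.c.})-i\operatorname{tr}\overline{\sqrt\xi}\,(a_2\sqrt s\,b_1+\mathrm{h.c.}).$$

In case (a) the $s_j$ range over $[0,1]$. In case (b) they range over $[0,\infty)$, and $\Phi(s)=e^{-s}$.

The Itzykson–Zuber integral for complex matrices [16] states that, for normalized Haar measures on $\mathrm U(k)$,

$$\int da_1\,db_2\;e^{\pm i\operatorname{tr}\sqrt\xi\,(a_1\sqrt s\,b_2+\mathrm{h.c.})}=h_k^2\,\frac{\det[J_0(2\sqrt{s_i\xi_j})]}{\Delta(s)\Delta(-\xi)}.$$

Both sides are entire in $\xi$. We apply this formula twice in (22). The factors $\Delta(s)^2$ and $h_k^4$ cancel, and Andréief's identity turns the $s$-integral into $\det[\mathcal K(\xi_i,\xi_j)]/|\Delta(\xi)|^2$. ∎

### 4.4 Classification of the limits

We prove Theorem 2.

*Part (i).* Given $\Phi\in\mathcal C$, take $\omega=0$. For $n\le\sqrt N$ choose $\mu_n\in[0,1]$ with $4\mu_n^2/(1+\mu_n^2)^2=\alpha_n$. For the other $n$ put $\mu_n^2=\alpha_0/4N$. Then $\sum_n\mu_n^2$ is bounded, and by Jensen's inequality (2) has a solution with $1-\langle\mu^2\rangle\le\Xi^2\le1$. Hence $\Xi\to1$, $\gamma_N\to0$ and $\Phi_N\to\Phi$.

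We turn to the second claim. Only $\mathcal P_1$ is carried by a ray, since for all the other processes $m$ has a positive density on $\mathbb C$. For those, $R_1$ and $R_2$ determine the continuous function

$$\frac{|\mathcal K(\xi,\xi')|^2}{\mathcal K(\xi,\xi)\,\mathcal K(\xi',\xi')},$$

and hence the zeros of $\mathcal K(\cdot,0)$ with their multiplicities. The function $\mathcal K_\infty(\xi,0)=e^{-\xi}$ has no zeros. In contrast,

$$\mathcal K_\Phi(\xi,0)=\sum_{l\ge0}\frac{(-\xi)^l}{l!^2}\int_0^1s^l\,\Phi(s)\,ds$$

is a non-constant entire function of order at most $1/2$. By Hadamard's factorization theorem it has zeros, and they determine it up to a constant factor.

If $\mathcal P_{\tilde\Phi}$ is a rescaling of $\mathcal P_\Phi$, there are therefore constants $\lambda,\lambda'$ with $\int_0^1s^l\tilde\Phi\,ds=\lambda'\lambda^l\int_0^1s^l\Phi\,ds$ for all $l$. These moments are positive and their $l$-th roots tend to $1$, so $\lambda=1$. Then $\tilde\Phi=\lambda'\Phi$, and setting $s=0$ gives $\lambda'=1$.

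*Part (ii).* By Sec. 4.1, along a subsequence the points $\xi_j$ converge to one of the listed processes, say $\mathcal P$. We may also assume that $\lambda_Nz_j^2=\lambda_N'\xi_j$ with $\lambda_N'\to\lambda'\in\mathbb C\cup\{\infty\}$. If $\lambda'=\infty$, the limit is empty, because $\mathcal P$ has no point at $0$. If $\lambda'=0$, the limit has a point at $0$ with positive probability. Both cases are excluded, so the limit is a rescaling of $\mathcal P$.

*Part (iii).* If $\sum_n\mu_n^2\to0$, then $\Phi_N\to1$ by (4), and Theorem 1 applies. Otherwise $\Lambda_N\ge c$ along a subsequence. Starting the argument for (ii) from that subsequence gives $\mathcal P\ne\mathcal P_1$. By (i), no rescaling of $\mathcal P$ equals $\mathcal P_1$.

*Part (iv).* By Hurwitz's theorem, $\Phi$ has no zeros if and only if $\max_n\tau_n\to0$. Moreover $c\mu_n^2\le\tau_n\le C\mu_n^2$. Now use (i). ∎

## 5. Discussion

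Under (H), the universality found by Guhr and Wettig extends to complex diagonal matrices exactly as long as $\operatorname{tr}(\operatorname{Im}Y)^2\to0$. An imaginary part of rank one destroys it, and so can one whose operator norm is $N^{-1/2}$. Beyond this threshold the source is no longer summarized by a few constants, because every coefficient $\tau_n$ with a non-zero limit can be read off from the one- and two-point functions. A single class reappears when the trace diverges.

The effect of one entry can be large. In the example (7), the choice $y_1=i\lim\Xi$ gives $\tau=1$. The density then decays only like $|\xi|^{-2}$ along the negative axis, whereas Osborn's density decays exponentially there. This is the chiral counterpart of a perfectly coupled scattering channel.

For Stephanov's model, $Y=i\mu\mathbb 1$, Eq. (3) gives $\Lambda_N=4N\mu^2$. If this converges, Theorem 1 gives Osborn's kernel with $\alpha_0=\lim4N\mu^2$, which is the value found in Ref. [8].

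We have not treated dynamical flavors, non-zero topological charge, unbounded sources, or the critical regime $\Xi\to0$.

## Appendix A. Integrals over the sphere

**Lemma A.** *Let $S$ be Hermitian on a space of dimension $n\in[N-k,N]$, with $c\le S\le C$, $\operatorname{tr}S^{-1}=N+O(1)$ and $\operatorname{tr}S^{-2}=Nr+O(1)$. Let $v$ have density $e^{-Nv^\dagger Sv}/I(S)$ on the unit sphere. Uniformly in such $S$:*

1. $I(S)=(\pi/N)^n(\det S)^{-1}\sqrt{2N/(\pi r)}\;(1+o(1))$.
2. $\mathbb Ee^{N|f^\dagger v|^2}\le C/(1-f^\dagger S^{-1}f)$ *whenever* $f^\dagger S^{-1}f<1$.
3. $\mathbb Ee^{2i\sqrt N\operatorname{Re}f^\dagger v}=e^{-f^\dagger S^{-1}f}+o(1)$*, uniformly for bounded* $f$.
4. $v^\dagger Fv-N^{-1}\operatorname{tr}FS^{-1}\to0$ *in probability, for Hermitian $F$ of bounded operator norm.*

*Proof.* For $\iota\in\{1,i\}$, Fourier inversion in the variable $\|v\|^2$ gives

$$\int e^{-Nv^\dagger Sv+2\iota\sqrt N\operatorname{Re}f^\dagger v}dv=\frac{\sqrt N(\pi/N)^n}{\pi\det S}\int_{\mathbb R}\frac{e^{i\sqrt N\lambda}}{\det(1+i\lambda S^{-1}/\sqrt N)}\;e^{\iota^2f^\dagger(S+i\lambda/\sqrt N)^{-1}f}\,d\lambda.$$

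The fraction under the integral equals $e^{-r\lambda^2/2}+o(1)$ at fixed $\lambda$. Its modulus is at most $(1+c\lambda^2/N)^{-n/2}\le C/(1+\lambda^2)$. Dominated convergence proves (1) and (3).

Since $\operatorname{Re}f^\dagger(S+i\lambda)^{-1}f\le f^\dagger S^{-1}f$, we also get $\mathbb Ee^{2\sqrt N\operatorname{Re}f^\dagger v}\le Ce^{f^\dagger S^{-1}f}$ for all $f$. Multiplying $f$ by a standard complex Gaussian number and averaging gives (2).

The bound $I(S)\le C\sqrt N(\pi/N)^n/\det S$ requires only $c\le S\le C$. Applied to $S\mp F/\sqrt N$, it gives

$$\mathbb Ee^{\pm\sqrt Nv^\dagger Fv}\le C\det(1\mp FS^{-1}/\sqrt N)^{-1}\le Ce^{\pm\operatorname{tr}(FS^{-1})/\sqrt N}.$$

Markov's inequality gives (4). ∎

## Appendix B. A uniform bound

We prove (21). Let $\varrho=\|P-\Xi\|=\|H\|/\sqrt N$, which is the distance from $\sigma$ to $\Xi\,\mathrm U(2k)$. Let $\beta=\|[B,\mathcal U]\|$. Then $L^2\beta^2=8\sum_js_j$ and $\|[B,\sigma]\|=\Xi\beta+O(\varrho)$. We claim that

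$$g_n^{2k}|\det D_n|\le\exp\big(g_n\operatorname{tr}(P^2-\Xi^2)-c\varrho^2-c\mu_n^2\beta^2+C\delta\beta+C\delta^2\big). \tag{23}$$

We may assume $\det D_n\ne0$. The blocks of $D_nD_n^\dagger$ are

$$G_{ii}=\sigma_i\sigma_i^\dagger+|y_n|^2,\qquad G_{12}=\mathcal Y_n\sigma_2^\dagger-\sigma_1\mathcal Y_n=i\mu_n[B,\sigma]+O(\delta). \tag{24}$$

With $\hat G=G_{11}^{-1/2}G_{12}G_{22}^{-1/2}$ we have

$$|\det D_n|^2=\det G_{11}\det G_{22}\det(1-\hat G\hat G^\dagger)\le\det G_{11}\det G_{22}\;e^{-\|\hat G\|^2}.$$

For $y\ge0$ and $x=g_n(y^2-\Xi^2)$, hypothesis (H) gives

$$\log(1+x)\le x-(\sqrt{1+x}-1)^2\le x-c(y-\Xi)^2.$$

We apply this to the singular values of $\sigma_i$. The squared distance from $\sigma_i$ to $\Xi\,\mathrm U(2k)$ is at least $\varrho^2/2-C\delta^2$, so

$$\log\det(g_nG_{ii})\le g_n\operatorname{tr}(\sigma_i\sigma_i^\dagger-\Xi^2)-c\varrho^2+C\delta^2.$$

Because $M$ is block off-diagonal,

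$$\operatorname{tr}\sigma_i\sigma_i^\dagger\le\operatorname{tr}P^2+C\delta(\beta+\varrho)+C\delta^2.$$

Finally,

$$\mu_n^2\beta^2\le C\big(\|\hat G\|^2+\varrho^2+\delta^2\big).$$

This follows from (24) if $\varrho\le1$ and is trivial otherwise. Combining the last three estimates gives (23).

The matrix $D'$ is a compression of $D$ of codimension $4k^2$. Hence $|\det D'|$ is at most the product of the singular values of $D$ with the smallest $4k^2$ omitted. The omitted values belong to at most $4k^2$ blocks $D_n$. In each of these blocks the remaining singular values contribute at most $C(1+\varrho)^{4k}$, while the right side of (23) is at least $ce^{-C\varrho^2}$. So $(\det g)^{2k}|\det D'|$ is at most $Ce^{C\varrho^2}$ times the product over all $n$ of the right side of (23).

Now use $\sum_ng_n=N$, $N\delta=L/\Xi$, $N\delta^2=\epsilon^2\le C$ and $\sum_n\mu_n^2\ge cL^2-C$. For large $N$ they give

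$$|\mathcal J|\le C\exp\big(-c\|H\|^2-cL^2\beta^2+CL\beta\big),$$

which implies (21). ∎

## Appendix C. Saddle-point approximation

We derive (22). Fix $H,s,a_i,b_i$, with all $s_j<1$ in case (a). All estimates are uniform for bounded $\xi$. Put

$$F_1=M\mathcal U^\dagger,\qquad F_2=\mathcal UM^T,\qquad E=\sigma_1\sigma_2-\Xi^2,\qquad Q=\sigma_1B\sigma_1^{-1}-B.$$

Then $\sigma_1=(P+\delta F_1)\mathcal U$ and $\sigma_2=\mathcal U^\dagger(P+\delta F_2)$. Since $B+Q$ is similar to $B$, we have $\operatorname{tr}Q=0$ and $\operatorname{tr}QB=-\frac12\operatorname{tr}Q^2$. The following two identities are exact:

$$g_n^{2k}\det D_n=\det(1+g_nE-i\mu_ng_nQ\mathcal Y_n), \tag{25}$$

$$N\operatorname{tr}E-N\operatorname{tr}(P^2-\Xi^2)=\mathcal M+\epsilon\operatorname{tr}H(F_1+F_2)+\epsilon^2\operatorname{tr}F_1F_2. \tag{26}$$

In C.1 and C.2 we find and integrate the limit of

$$\mathcal J_0=(\det g)^{2k}e^{-N\operatorname{tr}(P^2-\Xi^2)}\det D.$$

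In C.3 we show that $\mathcal J/\mathcal J_0\to1$.

### C.1 Case (a)

Here $\sqrt NE\to2\Xi H$ and $Q=Q_0+O(N^{-1/2})$, where $Q_0=\mathcal UB\mathcal U^\dagger-B$. Put

$$C_n=1-i\mu_ng_nQ_0\mathcal Y_n=g_n\big(\Xi^2+\mathcal U\mathcal Y_n^\dagger\mathcal U^\dagger\mathcal Y_n\big).$$

After conjugation with $\operatorname{diag}(a_1,a_2)$, the matrix $\mathcal U\mathcal Y_n^\dagger\mathcal U^\dagger\mathcal Y_n$ splits into $2\times2$ blocks with determinant $|y_n|^4$ and trace $2|y_n|^2-4\mu_n^2s_j$. Hence

$$\det C_n=\prod_j(1-\tau_ns_j)\ge\prod_j(1-s_j)>0. \tag{27}$$

This identity is the source of the zeros of $\Phi$. It also shows that $C_n^{-1}=1+i\mu_n\omega_ng_nQ_0+O(\mu_n^2)$ uniformly in $n$.

We expand (25) about $C_n$ and use $\operatorname{tr}(Q-Q_0)=0$:

$$\log\frac{g_n^{2k}\det D_n}{\det C_n}=g_n\operatorname{tr}E+i\mu_n\omega_ng_n^2\operatorname{tr}Q_0E-\frac{g_n^2}2\operatorname{tr}E^2+O\Big(\frac{\mu_n^2}{\sqrt N}+\frac{|\mu_n|}N+\frac1{N^{3/2}}\Big).$$

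The errors sum to $O(N^{-1/2})$. With (26) we obtain

$$\mathcal J_0\to\prod_j\Psi(s_j)\;\exp\big(\mathcal M-2\kappa\operatorname{tr}H^2+2i\eta\operatorname{tr}Q_0H\big).$$

The $H$-integral in (20), including its prefactor, gives

$$\exp\Big(-\frac{\eta^2}{2\kappa}\operatorname{tr}Q_0^2\Big)=\exp\Big(-\frac{4\eta^2}\kappa\sum_js_j\Big).$$

By (13), this yields (22).

### C.2 Case (b)

Denote the upper and lower off-diagonal blocks of a matrix by superscripts $+$ and $-$. Now $\mathcal U=(1+\Omega/L+O(L^{-2}))\,\mathcal U_0$, where $\mathcal U_0=\operatorname{diag}(a_1b_1,a_2b_2)$ and $\Omega$ is anti-Hermitian and block off-diagonal, with $\Omega^+=a_1\sqrt s\,a_2^\dagger$. The measure $\Delta(s)^2ds\,da\,db$ becomes a constant times Lebesgue measure for $\Omega^+$ times Haar measure for $\mathcal U_0$.

In the limit, $F_1$ and $F_2$ are block off-diagonal and $\mathcal M=\operatorname{tr}\Omega(F_2-F_1)$. Moreover

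$$\sqrt NE\to\Xi\,\Theta_1,\qquad LQ\to[\Theta_2,B],$$

where

$$\Theta_1=2H+\epsilon(F_1+F_2),\qquad\Theta_2=\Omega+\epsilon H+\epsilon^2F_1.$$

We expand the logarithm of (25) to second order. The remainders sum to $O(N^{-1/2}+L^{-1})$. The limit of $LQ$ anticommutes with $B$, so the terms in $Q$ alone combine to

$$\tfrac12\sum_n\mu_n^2\big(g_n^2|y_n|^2-g_n\big)\operatorname{tr}Q^2+o(1)=-\tfrac12\,tL^2\operatorname{tr}Q^2+o(1).$$

Hence

$$\sum_n\log(g_n^{2k}\det D_n)-N\operatorname{tr}E\to-\frac\kappa2\operatorname{tr}\Theta_1^2-\frac t2\operatorname{tr}[\Theta_2,B]^2+i\operatorname{tr}\big(\Theta_1[\Theta_2,B](\eta+it\epsilon B)\big).$$

We add (26) and write $H_d$ for the block diagonal part of $H$. This gives

$$\log\mathcal J_0\to-2\kappa\operatorname{tr}H_d^2+\sum_{a,b=1}^2q_{ab}\operatorname{tr}\Theta_a^+\Theta_b^-+\sum_{a=1}^2\operatorname{tr}\Theta_a\mathsf F_a-\epsilon^2\operatorname{tr}F_1F_2, \tag{28}$$

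with

$$q=\begin{pmatrix}-\kappa&2i\theta\\-2i\bar\theta&4t\end{pmatrix},\qquad\mathsf F_1=\epsilon F_1,\qquad\mathsf F_2=F_2-F_1.$$

At fixed $\mathcal U_0$ and $H_d$, the integral of the exponential of (28) over $H^+$ and $\Omega^+$ is a complex Gaussian integral, which converges absolutely by (21). It equals a determinantal prefactor times the exponential of the critical value.

By (14), $\det q=-\kappa$. The linear part of the substitution $(H^\pm,\Omega^\pm)\mapsto(\Theta_1^\pm,\Theta_2^\pm)$ has determinant $2$ in each matrix entry. The prefactor therefore depends on $\kappa$ but not on $\epsilon,t,\theta$.

For the critical value, note that $F_1F_2=MM^T$ gives $\operatorname{tr}F_1^+F_2^-=-\sum_j\xi_j$ and $\operatorname{tr}F_2^+F_1^-=-\sum_j\bar\xi_j$. Apart from the $H_d$ term, the critical value of (28) is

$$\begin{aligned}-\sum_{a,b}(q^{-1})_{ab}\operatorname{tr}\mathsf F_a^+\mathsf F_b^--\epsilon^2\operatorname{tr}F_1F_2&=-\operatorname{tr}\mathsf F_2^+\mathsf F_2^-+\frac{2i\epsilon}\kappa\sum_j(\theta\xi_j-\bar\theta\bar\xi_j)+2\epsilon^2\sum_j\operatorname{Re}\xi_j\\&=-\operatorname{tr}\mathsf F_2^+\mathsf F_2^--\sum_j\ell(\xi_j).\end{aligned}$$

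The remaining multiples of $\operatorname{tr}F_1^+F_1^-$ cancel because $4t\epsilon^2+2i\epsilon(\theta-\bar\theta)=0$.

The integral is thus $\prod_je^{-\ell(\xi_j)}$ times its value at $\epsilon=\theta=0$, $t=1/4$. At that point (28) reduces to $\mathcal M-2\kappa\operatorname{tr}H^2-\sum_js_j$. Integrating over $H$ yields (22).

### C.3 The compression

By (24), $g_nD_nD_n^\dagger=1+O(N^{-1/2}+|\mu_n|/L)$. The matrices $D_n^{-1}$ are uniformly bounded: in case (b) by this relation, and in case (a) by (25) and (27). Thus

$$D_n^{-1}=g_nD_n^\dagger+O\big(N^{-1/2}+|\mu_n|/L\big).$$

By (15),

$$\mathcal E^\dagger D^{-1}\mathcal E=\Xi r\,\operatorname{diag}(\mathcal U^\dagger\otimes1_k,\ \mathcal U\otimes1_k)+o(1).$$

Eq. (12) now gives $\det D'/\det D\to(\Xi r)^{4k^2}$, that is, $\mathcal J/\mathcal J_0\to1$. ∎
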